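\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Setup}{\mathsf{Setup}}
\newcommand{\KeyGen}{\mathsf{KeyGen}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\Trace}{\mathsf{Trace}}
\newcommand{\LSetup}{\mathsf{LSetup}}
\newcommand{\LKey}{\mathsf{LKey}}
\newcommand{\Lock}{\mathsf{Lock}}
\newcommand{\Open}{\mathsf{Open}}
\newcommand{\PRG}{\mathsf{PRG}}
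\newcommand{\pk}{\mathsf{pk}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\msk}{\mathsf{msk}}
\newcommand{\lpk}{\mathsf{lpk}}
\newcommand{\lsk}{\mathsf{lsk}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}

\title{Encryption That Reveals Only Comparisons, and\\ Public Traitor Tracing, from Succinct LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
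We construct a lattice-based public-key encryption scheme for numbers in $\{1,\dots,N\}$ in which a key for $y$ reveals whether $y$ is less than the plaintext, and any number of keys reveal nothing beyond those comparisons. For every polynomial $N$, all keys and ciphertexts have size a fixed polynomial in the security parameter, independent of $N$. Decryption time grows as $N^\eps$, for any chosen constant $\eps>0$. The only assumption is succinct LWE, which is falsifiable and plausibly post-quantum. To our knowledge, all earlier schemes with ciphertexts shorter than $\sqrt N$ needed obfuscation, general functional encryption, multilinear maps or witness encryption.

As a consequence we obtain fully collusion-resistant traitor tracing with \emph{public} tracing and with all sizes independent of the number of users. We also obtain left/right order-revealing encryption in which stored records leak only the outcomes of comparisons. The main step is a generic transformation. It starts from a scheme that may lose all security once some key decrypts, and produces one that is simulation secure however many keys decrypt.
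\end{abstract}

\section{Introduction}

It is easy to encrypt numbers so that they can be compared. It is much harder to ensure that a comparison reveals nothing else, such as how close the two numbers are. This guarantee matters for range queries on encrypted databases, and it is also what makes tracing arguments work. Bun and Zhandry \cite{BZ16} used it to separate efficient PAC learning from efficient private PAC learning. Under order-revealing encryption (ORE), two adjacent intervals look alike to anyone who lacks the example between them, so an accurate hypothesis betrays one of its training examples.

Their argument needs ORE with best-possible security, which is known only from multilinear maps, obfuscation or general functional encryption \cite{BLR15,BZ16}. Heavy tools are needed even for the one-sided problem, in which an encrypted number is compared with known ones. In this work we solve the one-sided problem from a falsifiable lattice assumption.

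\subsection{Comparisons on Encrypted Data}

In the setting of Boneh and Waters \cite{BW07}, anyone can encrypt a number $t\in[N]$, and an authority issues keys $\sk_y$ for $y\in[N]$. The key $\sk_y$ reveals whether $y<t$. A coalition should learn which gap between its keys contains $t$, and nothing about where $t$ lies in that gap.

Encrypting the $N$ answers separately gives ciphertexts of size linear in $N$, and bilinear maps reduce this to $\sqrt N$ \cite{BW06,BW07}. Lattices give short ciphertexts for all predicates \cite{GVW15,GKW17,WZ17}, but these hide $t$ only while \emph{no} key of the coalition is satisfied. Agrawal \cite{Agr17} showed that satisfied keys actually break several lattice schemes, and gave a scheme that tolerates a bounded number of them, with ciphertexts growing in the bound.

For comparisons, we remove the bound. We use Wee's succinct LWE assumption \cite{Wee24}, which underlies recent lattice constructions of broadcast and attribute-based encryption \cite{Wee25}. It is not known to imply witness encryption or obfuscation. Below, $\lambda$ is the security parameter.

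\begin{theorem}[Informal]\label{thm:intro}
Assume succinct LWE and fix $\eps>0$. For every polynomial $N$, there is an adaptively secure public-key scheme for comparisons on $[N]$ in which any coalition learns only the outcomes of its comparisons. The public key, secret keys and ciphertexts have size $\poly(\lambda)$, where the polynomial does not depend on $N$. Key generation and decryption take time $N^\eps\poly(\lambda)$.
\end{theorem}

The formal statement, Theorem~\ref{thm:main}, gives simulation security and lets the ciphertext hide any union of intervals. Section~\ref{sec:ore} deduces a form of ORE in which the stored records have best-possible leakage.

The theorem has three limitations. Succinct LWE is a stronger assumption than plain LWE. The $N^\eps$ decryption time confines us to domains of polynomial size. Finally, we do not obtain best-possible ORE itself, since even in Section~\ref{sec:ore} the \emph{queries} leak some information about one another.

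\subsection{Public Traitor Tracing}

In a traitor tracing scheme \cite{CFN94}, each of $N$ users holds a different key for the same ciphertexts, and any working decoder can be traced to a user who helped to build it. Schemes with sizes polylogarithmic in $N$ are known from LWE \cite{GKW18} and from pairings \cite{Zha25}, but they trace with a secret key. With \emph{public} tracing, anyone who obtains a decoder can trace it or check an accusation.

Public tracing has been much harder to achieve. Pairings give ciphertexts of size $\sqrt N$ \cite{BW06}. Polylogarithmic size is known from obfuscation or general functional encryption \cite{GGH13,BZ14} and from positional witness encryption \cite{GVW19}. Most recently, Nassar, Waters and Wu \cite{NWW26} obtained size $N^\eps\poly(\lambda)$ from witness encryption together with LWE.

\begin{theorem}[Informal]
Assuming succinct LWE, there is a traitor tracing scheme with public tracing, secure against coalitions of any size, for any polynomial number of users. Its public key, secret keys and ciphertexts have size $\poly(\lambda)$, independent of the number of users.
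\end{theorem}

\subsection{Our Techniques}

Our building block is a \emph{lock}. A lock is made from a long public string $x$ and a short hidden string $K$. A key for a circuit $C$ opens it if $C(x,K)=1$. A lock that none of the adversary's keys open looks like a random string. A lock that does open has no security at all, so we must assume that it gives away $K$. We therefore arrange that everything inside an opened lock can be simulated from the adversary's legitimate outputs.

Let $f:[N]\to\bits$ be the threshold function to be hidden. Split $[N]$ into $M$ blocks, and give each block a lock that opens for those $y$ in the block with $f(y)=1$. On all blocks but one, $f$ is constant. An all-zero block gets a random string as its lock. The difficulty is the mixed block. If the adversary's keys there all have $f(y)=1$, it must look exactly like an all-one block, even after its lock is opened.

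We define each lock by \emph{negation}. The public string $x$ is a table shared by all $M$ blocks. Each block unmasks the table with a pad derived from its own $K$, reads the result as a ciphertext for a smaller domain, and opens for $y$ exactly when the inner key of $y$ \emph{fails} to decrypt that ciphertext. We set the table so that the mixed block sees an encryption of $1-f$. An all-one block sees garbage, on which every inner key fails, so its lock opens as required.

Now consider the adversary's keys in the mixed block.
\begin{itemize}
\item If they all have $f(y)=0$, the lock stays closed. Then $K$ is hidden and the table looks random.
\item If they all have $f(y)=1$, none of them decrypts the inner ciphertext. That ciphertext looks like garbage, just as in an all-one block.
\item If both values occur, the adversary is entitled to know that this block is mixed, and we recurse.
\end{itemize}

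Only one inner ciphertext is stored per level. If the size of a lock does not depend on $|x|$, the sizes therefore \emph{add} across the $\log_M N$ levels. This is where we need succinct LWE. Running times multiply by a factor $p(\lambda)$ per level, but $p$ does not depend on $M$. Taking $M$ to be about $p^{1/\eps}$ makes the total factor about $N^\eps$.

\subsection{Related Work}

\paragraph{Hidden Cutoffs from Witness Encryption.}
The closest work is \cite{NWW26}, whose results we quote from Hair and Sahai \cite[Corollary 1.6]{HS26}. It builds encryption with a hidden cutoff from obfuscation of circuits that always reject, and it uses witness decryption as a circuit. It thus already derives the hiding we want from a primitive that protects only unopened ciphertexts. That result prompted ours, and we claim no priority for the general idea of nesting such primitives. Our contribution is a construction that needs no witness encryption, with simulation security and with sizes independent of $N$.

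\paragraph{Borrowed Techniques.}
Running one scheme's decryption inside another scheme's policy is the approach to tracing of Goyal, Koppula and Waters \cite{GKW18}, also taken in \cite{Zha25}. Our shared table resembles the correction words of function secret sharing \cite{BGI15} and of somewhere equivocal encryption \cite{HJO16}. The lock combines Wee's ciphertext compression \cite{Wee24} with the predicate encryption of \cite{GVW15}, in the ``dual-use'' form of Brakerski, Tsabary, Vaikuntanathan and Wee \cite{BTVW17}. These rest on \cite{GSW13,BGG14}. We analyze the lock in full because we need pseudorandom ciphertexts and specific bounds on the opening circuit.

\paragraph{Leakage in Order-Revealing Encryption.}
Lewi and Wu \cite{LW16} achieve best-possible security with ciphertexts of size linear in $N$. Their shorter scheme reveals the first block in which a query and a record differ. Cash et al.\ \cite{CLO18} reduce this kind of leakage using pairings. Zhandry and Zhang \cite{ZZ18} rule out best-possible ORE on large domains from random oracles or generic groups. Unlike ours, the shorter scheme of \cite{LW16} is practical and handles exponentially large domains.

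\section{Preliminaries and Definitions}

Adversaries are nonuniform and run in polynomial time, and $\approx$ denotes computational indistinguishability. A guarantee stated for all inputs is required for all polynomial-size sequences of inputs. By averaging, it then holds for random inputs that are independent of the experiment's coins. Efficiency bounds are for all sufficiently large $\lambda$. Circuits consist of NAND gates, and $|C|$ is the size of $C$. Messages $\mu$ have $\lambda$ bits. The domain size $N=N(\lambda)$ is always polynomially bounded.

\subsection{Predicate Encryption}

\begin{definition}
A \emph{predicate encryption scheme} for a class $\cF$ of functions $[N]\to\bits$ consists of four efficient algorithms. $\Setup(1^\lambda)$ outputs $(\pk,\msk)$, and $\KeyGen(\msk,y)$ outputs a key $\sk_y$. For $f\in\cF$, $\Enc(\pk,f,\mu)$ outputs a ciphertext $c$. For all $f,\mu,y$, except with negligible probability, $\Dec(\pk,\sk_y,c)$ equals $\mu$ if $f(y)=1$ and $\bot$ if $f(y)=0$.
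\end{definition}

Comparisons correspond to the \emph{thresholds} $f_1,\dots,f_{N+1}$, where $f_t(y)=1$ if and only if $y<t$. In all experiments, one key is generated for each $y$.

\begin{definition}
The scheme is \emph{simulation secure} if there is an efficient algorithm $\Sim$ such that for all $f\in\cF$, all $\mu$ and all $Q\subseteq[N]$,
\[
\big(\pk,(\sk_y)_{y\in Q},\Enc(\pk,f,\mu)\big)\approx\big(\pk,(\sk_y)_{y\in Q},\Sim(\pk,f|_Q,\mu_Q)\big).
\]
Here $\mu_Q=\mu$ if $f(y)=1$ for some $y\in Q$, and $\mu_Q=0^\lambda$ otherwise.
\end{definition}

\begin{definition}
The scheme is \emph{adaptively secure} if no adversary can distinguish $b=0$ from $b=1$ in the following game. The adversary receives $\pk$, chooses $(h_0,\mu_0)$ and $(h_1,\mu_1)$ with $h_0,h_1\in\cF$, and receives $\Enc(\pk,h_b,\mu_b)$. It may request keys at any time. Each requested $y$ must satisfy $h_0(y)=h_1(y)$, and this common value must be $0$ if $\mu_0\ne\mu_1$.
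\end{definition}

Simulation security fixes $f$ and $Q$ in advance. For small classes, this loses nothing.

\begin{lemma}\label{lem:adaptive}
Suppose $|\cF|$ is polynomially bounded and $\Enc$ is simulation secure. Then the scheme that encrypts as $(\Enc(\pk,f,\kappa),\kappa\oplus\mu)$, for uniform $\kappa\in\bits^\lambda$, is adaptively secure.
\end{lemma}

\begin{proof}
The \emph{type} of a challenge consists of $h_0$, $h_1$ and whether $\mu_0=\mu_1$. There are polynomially many types. So it suffices to show, for each type, that the probability that the adversary chooses this type and outputs $1$ depends negligibly on $b$.

The type determines the set $Q$ of permitted keys, and $h_0|_Q=h_1|_Q$. Given $\kappa$, $\pk$, all keys for $Q$ and $\Enc(\pk,h_b,\kappa)$, we can run the game, outputting $0$ if the adversary departs from the type. We may therefore replace the ciphertext by $\Sim(\pk,h_b|_Q,\kappa_Q)$. If $\mu_0=\mu_1$, nothing now depends on $b$. Otherwise $\kappa_Q=0^\lambda$, so $\kappa\oplus\mu_b$ is uniform and independent of the rest of the view.
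\end{proof}

\subsection{Succinct Locks}

\begin{definition}\label{def:lock}
Let $D=D(\lambda)$. A \emph{succinct lock for depth $D$} has the following algorithms.
\begin{itemize}
\item $\LSetup(1^\lambda,1^a)$ outputs $(\lpk,\lsk)$.
\item $\LKey(\lsk,C)$ takes a circuit $C:\bits^a\times\bits^\lambda\to\bits$ of depth at most $D$ and outputs a key $X$.
\item $\Lock(\lpk,x,K,\mu)$ takes $x\in\bits^a$ and $K,\mu\in\bits^\lambda$, and outputs $z\in\bits^\rho$.
\item $\Open(\lpk,C,X,x,z)$ is deterministic and outputs a message or $\bot$.
\end{itemize}
We require polynomials $\rho(\lambda)$ and $p(\lambda)$, \emph{not depending on $a$}, such that the following hold for every polynomially bounded $a\ge1$.
\begin{description}
\item[Completeness.] If $C(x,K)=1$, then an honest key for $C$ opens $\Lock(\lpk,x,K,\mu)$ to $\mu$, except with negligible probability.
\item[Rejection.] For any fixed $\lpk,C,X,x$, a uniform $z$ opens to $\bot$ with probability at least $1-2^{-\lambda}$.
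\item[Pseudorandomness.] Fix $x,K,\mu$ and polynomially many circuits $C_i$ with $C_i(x,K)=0$. Given $\lpk$ and honest keys for all the $C_i$, the string $\Lock(\lpk,x,K,\mu)$ is indistinguishable from uniform.
\item[Efficiency.] Keys have at most $\rho$ bits, and $\LSetup$ and $\Lock$ take time $\poly(\lambda,a)$. $\LKey$ takes time $p\cdot(|C|+a^2)$. In the same time, one can deterministically construct from $(\lpk,C,X)$ a circuit for $(x,z)\mapsto\Open(\lpk,C,X,x,z)$. It has size at most $p\cdot(|C|+a^2)$ and depth at most $(\mathrm{depth}(C)+1)\log^3\lambda$.
\end{description}
\end{definition}

Rejection and pseudorandomness together imply \emph{soundness}: if $C(x,K)=0$, an honest lock opens to $\bot$ except with negligible probability. By appending random bits to locks, we may assume that $\lambda$ divides $\rho$.

\subsection{Lattices}

Vectors are rows, and $\|\cdot\|$ is the largest absolute value of an entry. Let $q=2^k$ and $\bg=(1,2,\dots,2^{k-1})$. The gadget matrix $\bG\in\Z_q^{n\times m}$ is $\bI_n\otimes\bg$ followed by zero columns. Bit decomposition gives a binary matrix $\bG^{-1}(\bY)$ with $\bG\,\bG^{-1}(\bY)=\bY$. We write $\bF^{-1}_\sigma(\bY)$ for a discrete Gaussian integer matrix $\bX$ of parameter $\sigma$, conditioned on $\bF\bX=\bY \pmod q$.

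\begin{assumption}[Succinct LWE \cite{Wee24}]\label{as:slwe}
There are constants $0<\gamma<1$ and $c\ge3$, with $c$ an integer, for which the following holds for every polynomially bounded $L=L(n)$. Let $k=\lceil n^\gamma\rceil$, $q=2^k$, $m=c(n+1)k$, $\chi=n^c$ and $\sigma=((L+1)m)^c$. Sample uniform $\bB\in\Z_q^{n\times m}$, $\bW\in\Z_q^{Ln\times m}$, $\bs\in\Z_q^n$ and $\bc\in\Z_q^m$, a discrete Gaussian $\be\in\Z^m$ of parameter $\chi$, and
\[
\bT\gets[\,\bI_L\otimes\bB\mid\bW\,]^{-1}_\sigma(\bI_L\otimes\bG).
\]
Then $(\bB,\bW,\bT,\bs\bB+\be)\approx(\bB,\bW,\bT,\bc)$.
\end{assumption}

This is polynomial hardness with a subexponential modulus-to-noise ratio, the usual regime for attribute-based encryption for circuits. We take $q$ to be a power of two so that uniform elements of $\Z_q$ are uniform bit strings. The assumption implies LWE, and hence the existence of pseudorandom functions. We use two standard facts with these parameters.

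\begin{lemma}[Trapdoors \cite{GPV08,MP12}]\label{lem:trap}
One can efficiently sample $\bB\in\Z_q^{n\times m}$, statistically close to uniform, together with $\bR$ such that $\bB\bR=\bG$ and $\|\bR\|=1$.

Moreover, let $\bF\in\Z_q^{n'\times m'}$ with $n'\ge n$ and $n'k\le m'\le\poly(n)$. Suppose $\bF\bR$ equals $\bI_{n'}\otimes\bg$ up to zero columns, and $\tau\ge(m')^2\|\bR\|$. Given $\bF,\bR,\bY,\tau$, one can efficiently sample within negligible statistical distance of $\bF_\tau^{-1}(\bY)$. The sample has norm at most $\tau m'$ except with negligible probability.
\end{lemma}

\begin{lemma}[Leftover hashing \cite{HILL99}]\label{lem:lhl}
Let $\bF$ be uniform over $\Z_q$ with $m$ columns and at most $n+1$ rows. Let $\bR$ be a uniform binary matrix with $m$ rows and polynomially many columns. Then $(\bF,\bF\bR)$ is statistically close to uniform.
\end{lemma}

The modulus need not be prime here, since the difference of two distinct binary vectors has an entry $\pm1$.

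\section{The Encryption Scheme and its Security}\label{sec:scheme}

An \emph{alternation} of $f:[N]\to\bits$ is a point $y$ with $f(y)\ne f(y+1)$. We describe $f$ by $f(1)$ and its list of alternations. A threshold has at most one alternation.

\begin{theorem}\label{thm:main}
Assume succinct LWE. For every $0<\eps\le1$ there is a polynomial $P$ with the following property. For all polynomially bounded $N$ and $\Delta\ge1$, there is a simulation secure predicate encryption scheme for the functions on $[N]$ with at most $\Delta$ alternations, in which
\begin{itemize}
\item secret keys have at most $P(\lambda)$ bits and ciphertexts have at most $\Delta P(\lambda)$ bits;
\item the public key size and the running times of $\Setup$ and $\Enc$ are at most $P(\lambda\Delta)$;
\item $\KeyGen$ and $\Dec$ take time at most $N^\eps P(\lambda\Delta)$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:intro} follows by taking $\Delta=1$ and applying Lemma~\ref{lem:adaptive}. This section proves Theorem~\ref{thm:main} from pseudorandom functions and succinct locks. Section~\ref{sec:lock} constructs the locks.

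\subsection{The Construction}

\paragraph{Parameters.}
Let $\PRG$ be a pseudorandom function in counter mode, with a $\lambda$-bit key. For every polynomial output length, its depth is at most a fixed polynomial $D_0\ge\lambda$. Take a succinct lock for depth $D=\lambda D_0$, with polynomials $\rho$ and $p\ge\lambda$. Set
\[
M=\lceil(2p)^{1/\eps}\rceil,\qquad d=\max(1,\lceil\log_M N\rceil),\qquad a=\lambda+d\Delta M\rho,
\]
and let $\PRG$ output $M\rho$ bits. Since $N$ is polynomially bounded, $d=O(1)$.

\paragraph{The tree.}
Extend $f$ to $[M^d]$ by repeating its last value. Identify $[M^d]$, in order, with the leaves $y=(y_1,\dots,y_d)$ of the complete $M$-ary tree. A node of depth $j$ is a string $v\in[M]^j$, and $y_{\le j}$ is the ancestor of $y$ at depth $j$.

The simulator will run the encryption algorithm on $f|_Q$, so we define encryption for a \emph{partial} function $\varphi$ on the leaves. Put
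\[
\varphi^{(j)}(y)=\varphi(y)\oplus(j\bmod2).
\]
A node $v$ of depth $j$ is
\begin{itemize}
\item \emph{live} if $\varphi^{(j)}(y)=1$ for some leaf $y$ in its subtree;
\item \emph{mixed} if $\varphi$ takes both values in its subtree;
\item \emph{present} if it is the root or a child of a mixed node.
\end{itemize}
We say $\varphi$-live, and so on, when $\varphi$ needs to be named. Mixed nodes are live and present, and leaves are never mixed.

The \emph{width} of $\varphi$ is the largest number of mixed nodes at any one depth. Each mixed node of $f$ contains an alternation, so $f$ and all its restrictions have width at most $\Delta$. The scheme and its analysis apply to every function of width at most $\Delta$, given its mixed nodes and the liveness of its present nodes.

\paragraph{Tables.}
Encode the nodes of each depth as distinct elements of the field $\mathbb F=\mathbb F_{2^\lambda}$. A \emph{table} $\Pi$ is a polynomial of degree less than $\Delta$ with coefficients in $\mathbb F^{M\rho/\lambda}$. Its value $\Pi(v)$ at a node is read as $M$ blocks of $\rho$ bits. The values of a uniform table at any $\Delta$ distinct nodes of one depth are uniform and independent. For $\Delta=1$, a table is a single string.

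A ciphertext contains tables $\Pi_0,\dots,\Pi_{d-1}$. For a node $v$ of depth $j$, let
\[
x_v=(v,\Pi_j,\dots,\Pi_{d-1}),
\]
padded with zeros to $a$ bits. For a leaf, the list of tables is empty.

\begin{algorithm}[ht]
\caption{Setup and key generation}\label{alg:key}
$\Setup$: For $j=0,\dots,d$, independently sample $(\lpk_j,\lsk_j)\gets\LSetup(1^\lambda,1^a)$. Output $\pk=(\lpk_j)_j$ and $\msk=(\lpk_j,\lsk_j)_j$.

\medskip
$\KeyGen(\msk,y)$: For $j=d,d-1,\dots,0$, form the circuit $C_{j,y}$ below and sample $X_{j,y}\gets\LKey(\lsk_j,C_{j,y})$. Output $\sk_y=(y,X_{0,y},\dots,X_{d,y})$.

\medskip
The circuit $C_{j,y}$, on input $x=(v,\Pi_j,\dots,\Pi_{d-1})$ and $K$:
\begin{enumerate}
\item If $v\ne y_{\le j}$, output $0$. Otherwise, if $j=d$, output $1$.
\item Let $z$ be block number $y_{j+1}$ of $\Pi_j(y_{\le j})\oplus\PRG(K)$.
\item Output $1$ if and only if $\Open(\lpk_{j+1},C_{j+1,y},X_{j+1,y},x_{y_{\le j+1}},z)=\bot$.
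\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Encryption and decryption}\label{alg:enc}
$\Enc(\pk,\varphi,\mu)$: Choose a uniform seed $K_v\in\bits^\lambda$ for each present node $v$. Let $\mu_v=\mu$ at the root and $\mu_v=0^\lambda$ elsewhere. For $j=d,d-1,\dots,0$:
\begin{enumerate}
\item If $j<d$, choose $\Pi_j$ uniformly subject to
\[
\Pi_j(v)=(z_{v1},\dots,z_{vM})\oplus\PRG(K_v)\quad\text{for every mixed $v$ of depth $j$.}
\]
\item For each present $v$ of depth $j$, sample $z_v\gets\Lock(\lpk_j,x_v,K_v,\mu_v)$ if $v$ is live. Otherwise choose $z_v\in\bits^\rho$ uniformly.
\end{enumerate}
Output $c=(z_{\mathrm{root}},\Pi_0,\dots,\Pi_{d-1})$.

\medskip
$\Dec(\pk,\sk_y,c)$: Rebuild $C_{d,y},\dots,C_{0,y}$ from $\pk$ and $\sk_y$, and output
\[
\Open(\lpk_0,C_{0,y},X_{0,y},x_{\mathrm{root}},z_{\mathrm{root}}).
\]
\end{algorithm}

The scheme is given in Algorithms~\ref{alg:key} and~\ref{alg:enc}. Both work from the leaves upward, which gives a property we will use twice:
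\begin{quote}
$(\ast)$ The circuits $C_{j,y}$, the tables $\Pi_j,\dots,\Pi_{d-1}$ and the seeds are generated using only the lock instances $j+1,\dots,d$. They are independent of instance $j$.
\end{quote}

\subsection{Efficiency and Correctness}

\begin{lemma}\label{lem:eff}
Every $C_{j,y}$ has depth at most $D$, and the scheme meets the efficiency bounds of Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
Let $\delta_j$ and $S_j$ be the depth and size of $C_{j,y}$. Evaluating a table at the fixed point $y_{\le j}$ is a linear map over $\mathbb F_2$. This map and the test in Step~1 have depth $O(\log\lambda)$. Hence $\delta_d\le D_0$ and
\[
\delta_j\le(\delta_{j+1}+1)\log^3\lambda+2D_0 .
\]
By induction $\delta_j\le D_0(4\log^3\lambda)^{d-j}$, which is at most $D$ because $d=O(1)$.

For the remaining bounds we use only $d+1\le\lambda$, so the polynomials do not depend on $N$. We have $S_d\le\poly(\lambda)$ and $S_j\le pS_{j+1}+\poly(\lambda,M,\Delta)$. Therefore
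\[
S_j\le(2p)^d\poly(\lambda,M,\Delta)\le(MN)^\eps\poly(\lambda,M,\Delta),
\]
since $2p\le M^\eps$ and $M^d\le MN$. The times for $\KeyGen$ and $\Dec$ obey a bound of the same form.

A secret key has at most $\lambda+(d+1)\rho$ bits, and a ciphertext has $\rho+d\Delta M\rho$ bits. $\Setup$ creates $d+1$ lock instances. $\Enc$ creates at most $1+d\Delta M$ locks and interpolates $d$ tables. Finally, $M$ is bounded by a polynomial in $\lambda$ that depends on $\eps$ but not on $N$ or $\Delta$.
\end{proof}

\begin{lemma}\label{lem:correct}
Fix a total function $f$ of width at most $\Delta$ and a leaf $y$. Suppose $v=y_{\le j}$ is present. Except with negligible probability over setup, key generation and $\Enc(\pk,f,\mu)$:
\begin{enumerate}
\item if $v$ is live, then $C_{j,y}(x_v,K_v)=f^{(j)}(y)$;
\item $\Open(\lpk_j,C_{j,y},X_{j,y},x_v,z_v)$ equals $\mu_v$ if $f^{(j)}(y)=1$, and $\bot$ otherwise.
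\end{enumerate}
In particular, taking $j=0$, the scheme is correct.
\end{lemma}

\begin{proof}
We use downward induction on $j$. If $v$ is not live, then $f^{(j)}(y)=0$, and $z_v$ is uniform and independent of the other arguments of $\Open$. Part 2 follows from rejection. For live $v$ we first prove Part 1.

\paragraph{Case 1: $v$ is a leaf.} The circuit outputs $1$, and $f^{(d)}(y)=1$ because $v$ is live.

\paragraph{Case 2: $v$ is mixed.} The child $w=y_{\le j+1}$ is present, and Step~2 of the circuit recovers $z_w$. By induction, the call in Step~3 returns $\bot$ exactly when $f^{(j+1)}(y)=0$, that is, when $f^{(j)}(y)=1$.

\paragraph{Case 3: $v$ is neither a leaf nor mixed.} Since $v$ is live, $f^{(j)}$ is identically $1$ in its subtree. The seed $K_v$ is independent of $x_v$ and $C_{j,y}$, because $\Pi_j$ has no constraint at $v$. If $\PRG(K_v)$ were replaced by a uniform string, the block $z$ would be uniform. By rejection, Step~3 would then output $1$ with probability at least $1-2^{-\lambda}$. Steps 2 and 3 form an efficient test of $\PRG(K_v)$, so the actual circuit outputs $1$ except with negligible probability.

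\medskip
For Part 2, condition on $(C_{j,y},x_v,K_v)$. By $(\ast)$, instance $j$ is still fresh. Completeness or soundness of the lock now gives the claim, according to the value in Part 1.
\end{proof}

\subsection{Security}

Define $\Sim(\pk,\varphi,\mu)=\Enc(\pk,\varphi,\mu)$. If $\varphi$ never takes the value $1$, the root is not live and $\mu$ is unused. The next lemma therefore proves simulation security.

\begin{lemma}\label{lem:secure}
Let $f$ be a total function of width at most $\Delta$, let $Q$ be any set of leaves, and let $\varphi=f|_Q$. Given $\pk$ and $(\sk_y)_{y\in Q}$, we have $\Enc(\pk,f,\mu)\approx\Enc(\pk,\varphi,\mu)$.
\end{lemma}

The proof first erases the locks that the coalition cannot open. It then shows that every table constraint imposed by $f$ but not by $\varphi$ has become a uniformly random value.

\begin{proof}
Call a node \emph{closed} if it is $f$-present and $f$-live but not $\varphi$-live. Call it \emph{stale} if it is $f$-mixed but not $\varphi$-mixed. There are polynomially many nodes of each kind.

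\paragraph{Hybrid 0.} The adversary receives $\pk$, the keys for $Q$, and $\Enc(\pk,f,\mu)$.

\paragraph{Hybrid 1.} For every closed node $v$, the string $z_v$ is uniform. Tables and locks nearer the root are computed from the modified strings by the usual rules.

We make these changes one node at a time, in order of \emph{increasing} depth. Consider the change at a closed node $v$ of depth $j$. Nothing deeper has changed yet, so $x_v$, $K_v$ and the circuits $C_{j,y}$ have the same joint distribution as in Hybrid 0. We claim that, except with negligible probability,
\begin{equation}\label{eq:closed}
C_{j,y}(x_v,K_v)=0\quad\text{for all }y\in Q.
\end{equation}
If $y$ is outside the subtree of $v$, this is Step~1 of the circuit. If $y\in Q$ is inside it, then $f^{(j)}(y)=0$, because $v$ is not $\varphi$-live. Part 1 of Lemma~\ref{lem:correct} and a union bound give \eqref{eq:closed}.

We now reduce to pseudorandomness of instance $j$. The reduction samples all other instances, all seeds, the keys and strings at depths greater than $j$, and $\Pi_j,\dots,\Pi_{d-1}$. By $(\ast)$, it can do so without instance $j$. It aborts if \eqref{eq:closed} fails. Otherwise it submits $(x_v,K_v,\mu_v)$ and the circuits $(C_{j,y})_{y\in Q}$.

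It receives $\lpk_j$, the keys $X_{j,y}$, and a challenge string, which it uses as $z_v$. The other strings at depth $j$ require only $\lpk_j$. The remaining keys, tables and locks are computed with the reduction's own instances $0,\dots,j-1$. The result is the view before or after the change, according to whether the challenge is a lock or is uniform.

\paragraph{Hybrid 2.} For every stale node $v$ that is closed, replace $\PRG(K_v)$ in the constraint at $v$ by a uniform string.

In Hybrid 1, $z_v$ no longer depends on $K_v$, so this pad is the only use of $K_v$. The change is undetectable by the security of $\PRG$.

\paragraph{Hybrid 3.} Omit the table constraints at all stale nodes.

This does not change the distribution. Let $v$ be a stale node of depth $j$. If $v$ is not $\varphi$-live, it is closed, and the value prescribed for $\Pi_j(v)$ is masked by a fresh uniform pad.

Otherwise $v$ is $\varphi$-live but not $\varphi$-mixed. Every $y\in Q$ in its subtree then has $\varphi^{(j)}(y)=1$, and hence $\varphi^{(j+1)}(y)=0$. So no child of $v$ is $\varphi$-live. Each child is either closed or not $f$-live, and in both cases its string is uniform. These $M$ strings are used only in the constraint at $v$.

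Thus the values prescribed at stale nodes are uniform and independent, also conditioned on the seeds, the deeper tables and the other prescribed values. There are at most $\Delta$ constraints on $\Pi_j$. Prescribing fresh uniform values at some of these nodes is therefore the same as leaving those nodes unconstrained.

\medskip
In Hybrid 3, the constraints are exactly those at $\varphi$-mixed nodes. Only the strings at $\varphi$-present nodes affect the output. Such a string is a lock if its node is $\varphi$-live, and is uniform otherwise. This is the distribution $\Enc(\pk,\varphi,\mu)$.
\end{proof}

\section{Succinct Locks from Succinct LWE}\label{sec:lock}

The following theorem completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lock}
Under Assumption~\ref{as:slwe}, there is a succinct lock for every polynomial depth $D\ge\lambda$.
\end{theorem}

We encrypt $K$ homomorphically, and use this encryption together with $x$ as the attribute of a compressed attribute-based ciphertext. As in \cite{BTVW17}, the two layers share one LWE secret.

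\subsection{The Construction}

Set $n=\lceil D^{2/\gamma}\rceil$, and take $k,q,m,\chi$ from Assumption~\ref{as:slwe}. Then $k\ge D^2$, and none of these parameters depends on $a$. Set
\[
L=a+\lambda(n+1)mk,\qquad \tau=2^{\lceil k/4\rceil},
\]
and take $\sigma$ as in the assumption. Let $\bG_+\in\Z_q^{(n+1)\times m}$ be the gadget matrix with $n+1$ rows. Its first $n$ rows are $\bG$. We need three algebraic tools.

\paragraph{Compression \cite{Wee24}.}
Let $(\bB,\bW,\bT)$ be as in the assumption. Split $\bT$ into its first $Lm$ rows $\bT'$ and its last $m$ rows $\bV$. For $u\in\bits^L$, put $\bW_u=(u\otimes\bI_n)\bW$ and $\bZ_u=(u\otimes\bI_m)\bT'$. Multiplying the equation that defines $\bT$ on the left by $u\otimes\bI_n$ gives $\bB\bZ_u+\bW_u\bV=u\otimes\bG$. So for any $\bB_1\in\Z_q^{n\times m}$, the matrix $\bA=-\bB_1\bV$ satisfies
\begin{equation}\label{eq:compress}
\bA-u\otimes\bG=-\bB\bZ_u-(\bB_1+\bW_u)\bV .
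\end{equation}

\paragraph{Homomorphic encryption \cite{GSW13}.}
Read $u\in\bits^L$ as a string $x\in\bits^a$ followed by matrices $\Psi_1,\dots,\Psi_\lambda\in\Z_q^{(n+1)\times m}$. We evaluate the \emph{negation} of a circuit $C$ on $u$ as follows. Assign $x_i\bG_+$ to the input $x_i$, and $\Psi_i$ to the input $K_i$. Assign $\bG_+-\Psi\,\bG_+^{-1}(\Psi')$ to a NAND gate whose inputs have matrices $\Psi,\Psi'$. Call the output $\Psi_C$. Write $\overline\Psi_C$ for its first $n$ rows and $\psi_C$ for its last row.

Suppose $\Psi_i=\bB_+\bR_i+K_i\bG_+$ for some matrix $\bB_+$ and binary matrices $\bR_i$. A gate with inputs $\Psi=\bB_+\bR+b\bG_+$ and $\Psi'=\bB_+\bR'+b'\bG_+$ has output
\[
\bB_+\big(-\bR\,\bG_+^{-1}(\Psi')-b\bR'\big)+(1-bb')\bG_+ .
\]
By induction,
\begin{equation}\label{eq:gsw}
\Psi_C=\bB_+\bR_C+(1-C(x,K))\bG_+,\qquad\|\bR_C\|\le(m+1)^{D+1},
\end{equation}
where $\bR_C$ is efficiently computable from $u$, $K$ and the $\bR_i$.

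Matrix arithmetic modulo $2^k$ has circuits of polynomial size and logarithmic depth. So the map $u\mapsto\Psi_C$ has a Boolean circuit $\widehat C$ of depth $O((\mathrm{depth}(C)+1)\log m)$ and size $(|C|+L)\poly(m)$.

\paragraph{Attribute evaluation \cite{BGG14,BTVW17}.}
We assign matrices $\bA_w$ and $\bH_w$ to each wire $w$ of $\widehat C$. Let $w(u)$ be the value of the wire on input $u$. For input wire $i$, let $\bA_i$ be the $i$th block of $m$ columns of $\bA$, and let $\bH_i$ be the matrix that selects this block. If $w$ is the NAND of wires $\alpha$ and $\beta$, set
\begin{equation}\label{eq:gate}
\bA_w=\bG-\bA_\alpha\bG^{-1}(\bA_\beta),\qquad
\bH_w=-\bH_\alpha\bG^{-1}(\bA_\beta)-\alpha(u)\bH_\beta .
\end{equation}
Induction gives $(\bA-u\otimes\bG)\bH_w=\bA_w-w(u)\bG$.

Write $\overline\Psi_C=\sum_o o(u)\bE_o$, where $o$ ranges over the wires carrying the bits of $\overline\Psi_C$, and $\bE_o$ has the appropriate power of two as its only nonzero entry. Put $\bA_C=\sum_o\bA_o\bG^{-1}(\bE_o)$ and $\bH=\sum_o\bH_o\bG^{-1}(\bE_o)$. Then $\bA_C$ does not depend on $u$, and
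\begin{equation}\label{eq:eval}
(\bA-u\otimes\bG)\bH=\bA_C-\overline\Psi_C,\qquad\|\bH\|\le2^{O(D\log^2\lambda)}.
\end{equation}
Since $k\ge D^2\ge D\lambda$, both $\|\bH\|$ and $\|\bR_C\|$ are $2^{o(k)}$. Except with negligible probability, $\|\bV\|$ and $\|\bZ_u\|$ are polynomially bounded.

\paragraph{The algorithms.}
\begin{itemize}
\item $\LSetup$: Sample $\bB$ with a trapdoor $\bR$, and uniform $\bW$, $\bB_1\in\Z_q^{n\times m}$ and $\bY\in\Z_q^{n\times2\lambda}$. Sample $\bT$ by Lemma~\ref{lem:trap}, using $\bI_L\otimes\bR$ extended by zero rows. Output $\lpk=(\bB,\bW,\bT,\bB_1,\bY)$ and $\lsk=(\lpk,\bR)$.
\item $\LKey(\lsk,C)$: Use $\bR$ to sample $X\gets[\,\bB\mid\bA_C\,]_\tau^{-1}(\bY)$. Its upper and lower halves satisfy $\bB\bX_0+\bA_C\bX_1=\bY$.
\item $\Lock(\lpk,x,K,\mu)$: Sample a uniform $\bs$, a Gaussian $\be_0$ of parameter $\chi$, and uniform $\bR_1,\dots,\bR_\lambda\in\bits^{m\times m}$. Compute
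\[
\bc_0=\bs\bB+\be_0,\qquad\bB_+=\begin{pmatrix}\bB\\\bc_0\end{pmatrix},\qquad\Psi_i=\bB_+\bR_i+K_i\bG_+ .
\]
Let $u=(x,\Psi_1,\dots,\Psi_\lambda)$. Sample $\be_1,\be_2$ with uniform integer entries in $[-\tau,\tau]$, and compute
\[
\bc_1=\bs(\bB_1+\bW_u)+\be_1,\qquad\bc_2=\bs\bY+\be_2+\tfrac q2(0^\lambda,\mu).
\]
Output $z=(\bc_0,\bc_1,\bc_2,\Psi_1,\dots,\Psi_\lambda)$.
\item $\Open(\lpk,C,X,x,z)$: Form $u$ from $x$ and $z$, and compute
\[
\bc_C=-(\bc_0\bZ_u+\bc_1\bV)\bH+\psi_C,\qquad\mathbf r=\bc_2-\bc_0\bX_0-\bc_C\bX_1 .
\]
Round each entry of $\mathbf r$ to $0$ if it lies in $[-q/4,q/4)$ modulo $q$, and to $1$ otherwise. If the first $\lambda$ bits are zero, output the last $\lambda$ bits. Otherwise output $\bot$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:lock}}

\paragraph{Completeness.}
By \eqref{eq:compress} and \eqref{eq:eval},
\[
\bc_C=\bs\bA_C+(\psi_C-\bs\overline\Psi_C)-(\be_0\bZ_u+\be_1\bV)\bH .
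\]
If $C(x,K)=1$, then \eqref{eq:gsw} gives $\psi_C-\bs\overline\Psi_C=\be_0\bR_C$. Hence
\[
\mathbf r=\tfrac q2(0^\lambda,\mu)+\be_2-\be_0\bX_0-\big(\be_0\bR_C-(\be_0\bZ_u+\be_1\bV)\bH\big)\bX_1 .
\]
Except with negligible probability, the error has norm at most $\tau^22^{o(k)}=2^{k/2+o(k)}<q/4$.

\paragraph{Rejection.}
The vector subtracted from $\bc_2$ does not depend on $\bc_2$. For uniform $z$, the vector $\mathbf r$ is therefore uniform, and it passes the test with probability $2^{-\lambda}$.

\paragraph{Efficiency.}
Locks and keys have dimensions that do not depend on $a$. $\LSetup$ and $\Lock$ take time $\poly(\lambda,a)$. Computing all the $\bA_w$ and sampling a key takes time $(|C|+L^2)\poly(m)$.

The opening circuit has $\bT$, $X$ and the matrices $\bG^{-1}(\bA_w)$ built in, and never forms $\bH$. It first computes the row vector $\bc=-(\bc_0\bZ_u+\bc_1\bV)$, in size $L^2\poly(m)$ and depth $O(\log\lambda)$. It then evaluates $\widehat C$ and computes $\bc\bH_w\in\Z_q^m$ for each wire by the recurrence \eqref{eq:gate}. Each gate of $\widehat C$ costs size $\poly(m)$ and depth $O(\log m)$, \emph{independently of $L$}. The final sums, products and rounding cost size $\poly(m)$ and depth $O(\log m)$.

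Since $L\le a\poly(m)$, the total size and construction time are $(|C|+a^2)\poly(m)$. The depth is $O((\mathrm{depth}(C)+1)\log^2\lambda)$, which is within the required bound for large $\lambda$.

\paragraph{Pseudorandomness.}
Fix $x,K,\mu$ and polynomially many circuits $C$ with $C(x,K)=0$.

\paragraph{Hybrid 0.} This is the real experiment, except that $\bB$ is uniform, and $\bT$ and the keys are drawn from their exact Gaussian distributions. By Lemma~\ref{lem:trap}, it is statistically close to the real experiment.

\paragraph{Hybrid 1.} Sample $\bc_0$ and the $\Psi_i$, and hence $u$, before $\bB_1$ and $\bY$. Then choose uniform binary matrices $\bU,\bU'$ and set
\[
\bB_1=\bB\bU-\bW_u,\qquad\bY=\bB\bU'.
\]
The matrices $\bU,\bU'$ have no other use, so Lemma~\ref{lem:lhl} shows that the change is statistically negligible.

\paragraph{Hybrid 2.} Set $\bc_1=\bc_0\bU+\be_1$ and $\bc_2=\bc_0\bU'+\be_2+\frac q2(0^\lambda,\mu)$. This shifts $\be_1$ and $\be_2$ by $\be_0\bU$ and $\be_0\bU'$, which are polynomially bounded except with negligible probability. Since $\tau$ is superpolynomial, the change is statistically negligible.

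\paragraph{Hybrid 3.} Generate the keys efficiently, as follows. Since $C(x,K)=0$, the first $n$ rows of \eqref{eq:gsw} read $\overline\Psi_C=\bB\bR_C+\bG$. Together with \eqref{eq:compress} and \eqref{eq:eval}, this gives
\[
\bA_C=\bB\bR^*+\bG,\qquad\text{where }\bR^*=\bR_C-(\bZ_u+\bU\bV)\bH .
\]
Hence $[\,\bB\mid\bA_C\,]\binom{-\bR^*}{\bI_m}=\bG$. We sample the key for $C$ with this trapdoor. Since $\|\bR^*\|=2^{o(k)}$ and $\tau\ge2^{k/4}$, Lemma~\ref{lem:trap} shows that the change is statistically negligible.

\paragraph{Hybrid 4.} Choose $\bc_0$ uniformly. Hybrid 3 is efficiently computable from $(\bB,\bW,\bT,\bc_0)$, so the change is undetectable by Assumption~\ref{as:slwe}.

\paragraph{Hybrid 5.} Draw the keys from their exact Gaussian distributions again. The identity and norm bound in Hybrid 3 hold for every $\bc_0$, so the change is statistically negligible. The keys now depend only on $\lpk$ and the circuits.

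\paragraph{Hybrid 6.} Replace $\bB_+\bU$, $\bB_+\bU'$ and all the $\bB_+\bR_i$ by independent uniform matrices. In Hybrid 5, $\bB_+$ is uniform, and $\bU,\bU',\bR_i$ are used only through these products. So Lemma~\ref{lem:lhl} applies.

\medskip
In Hybrid 6, the values $\bc_0,(\Psi_i)_i,\bB_1,\bY,\bc_1,\bc_2$ are jointly uniform and independent of $(\bB,\bW,\bT)$. Thus $z$ is uniform and independent of $\lpk$ and the keys. By Lemma~\ref{lem:trap}, the latter are statistically close to their real distribution. This proves Theorem~\ref{thm:lock}.\qed

\section{Public Tracing and Other Consequences}

\subsection{Traitor Tracing}

A \emph{traitor tracing scheme with public tracing} is a public-key encryption scheme with decryption keys $\sk_1,\dots,\sk_N$ and an algorithm $\Trace$. A pirate receives $\pk$, adaptively corrupts any set of users, and outputs messages $\mu_0,\mu_1$ and a probabilistic circuit $\cD$. The decoder $\cD$ is \emph{$\eta$-useful} if it guesses a random bit $b$ from an encryption of $\mu_b$ with probability at least $1/2+\eta$.

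$\Trace$ receives only $\pk,\mu_0,\mu_1,\eta$ and oracle access to $\cD$. It runs in time $\poly(\lambda,N,1/\eta)$ and accuses a set of users. For every efficient pirate and inverse polynomial $\eta$, two conditions must hold except with negligible probability: all accused users are corrupt, and someone is accused if $\cD$ is $\eta$-useful. For a pirate that corrupts nobody, these conditions give semantic security.

\begin{theorem}\label{thm:trace}
Assume succinct LWE. For every $0<\eps\le1$ there is a polynomial $P$ such that, for every polynomially bounded $N$, there is a traitor tracing scheme with public tracing for $N$ users. Its public key, secret keys and ciphertexts have size at most $P(\lambda)$. Generating a key and decrypting each take time at most $N^\eps P(\lambda)$.
\end{theorem}

\begin{proof}
We use the linear tracing method of \cite{BSW06,BW06}. Take the adaptively secure scheme for thresholds given by Theorem~\ref{thm:main} and Lemma~\ref{lem:adaptive}. Ordinary messages are encrypted under $f_{N+1}\equiv1$. For $t\in[N+1]$, let
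\[
\theta_t=\Pr_b[\cD(\Enc(\pk,f_t,\mu_b))=b].
\]
Using $\pk$, $\Trace$ estimates all the $\theta_t$ to within $\eta/(16N)$, with negligible failure probability. It accuses $y$ if the estimate of $\theta_{y+1}-\theta_y$ is at least $\eta/(4N)$.

We claim that, except with negligible probability,
\begin{equation}\label{eq:gaps}
\theta_{y+1}-\theta_y<\frac{\eta}{8N}\ \text{ for every uncorrupted $y$},\qquad\text{and}\qquad\theta_1<\frac12+\frac\eta2 .
\end{equation}
The first inequality implies that no innocent user is accused. By the second, a useful decoder has $\theta_{N+1}-\theta_1\ge\eta/2$. Some gap is then at least $\eta/(2N)$, and the corresponding user is accused.

Suppose the first inequality fails with probability $\xi$. An adversary against adaptive security runs the pirate and estimates all the $\theta_t$ to within $\eta/(64N)$. It looks for an uncorrupted $y$ whose estimated gap is at least $\eta/(16N)$, and outputs $0$ if there is none. Up to negligible error, it finds one with probability at least $\xi$, and any $y$ it finds has true gap at least $\eta/(32N)$.

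It then picks a random $b$ and submits $(f_y,\mu_b)$ and $(f_{y+1},\mu_b)$. This is permitted, since the two functions differ only at $y$. It outputs $1$ if $\cD$ answers $b$ on the challenge. Its advantage is at least $\xi\eta/(32N)$ minus a negligible amount, so $\xi$ is negligible.

For the second inequality, the adversary estimates $\theta_1$ to within $\eta/8$. If the estimate is below $1/2+\eta/4$, it outputs $0$. Otherwise it submits $(f_1,\mu_0)$ and $(f_1,\mu_1)$, which is permitted since $f_1\equiv0$, and outputs the answer of $\cD$. In that case $\theta_1\ge1/2+\eta/8$. So a failure probability $\xi$ gives advantage at least $\xi\eta/4$ minus a negligible amount. This proves \eqref{eq:gaps}.
\end{proof}

\paragraph{Broadcast and trace.}
Encryption can also be restricted to a public recipient set $S\subseteq[N]$. Append the indicator vector of $S$ to every $x_v$, and let every $C_{j,y}$ output $0$ when $y\notin S$. Lemma~\ref{lem:correct} is unchanged for $y\in S$, and \eqref{eq:closed} is automatic for $y\notin S$. So Lemma~\ref{lem:secure} holds with $\varphi=f|_{Q\cap S}$.

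For a target set $S$ fixed before setup, the proofs of Lemma~\ref{lem:adaptive} and Theorem~\ref{thm:trace} now apply with all keys outside $S$ given to the adversary. Public tracing therefore accuses only corrupt members of $S$. Secret keys and ciphertexts, not counting $S$, keep their size because $\rho$ does not depend on $a$. The public key and running times become $\poly(\lambda,N)$.

\subsection{Order-Revealing Encryption}\label{sec:ore}

In the left/right form of ORE \cite{LW16}, the holder of a secret key encrypts queries $y$ as \emph{left} ciphertexts and records $t$ as \emph{right} ciphertexts. Given public parameters and one ciphertext of each kind, anyone can decide whether $y<t$.

\begin{corollary}
Assume succinct LWE, and fix $0<\eps\le1$. For every polynomially bounded $N$, there is a left/right ORE scheme on $[N]$ whose parameters and ciphertexts have size $\poly(\lambda)$, independent of $N$, and whose algorithms take time $N^\eps\poly(\lambda)$. For any fixed, polynomially long lists of queries and records, the parameters and all ciphertexts can be simulated from
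\begin{enumerate}
\item the outcome of comparing each query with each record, and
\item for each pair of \emph{queries}, the length of their common prefix in $[M]^d$.
\end{enumerate}
\end{corollary}

In particular, nothing further is revealed about the distance from a record to a query or to another record.

\begin{proof}
Use Section~\ref{sec:scheme} with $\Delta=1$, and publish $\pk$. A secret pseudorandom function assigns a permutation $\pi_v$ of $[M]$ to each internal node $v$, much as in \cite{LW16}. These define a tree automorphism
\[
\pi(y)=\big(\pi_{y_{\le0}}(y_1),\dots,\pi_{y_{\le d-1}}(y_d)\big).
\]
The left ciphertext for $y$ is $\sk_{\pi(y)}$, generated with coins derived pseudorandomly from $y$. The right ciphertext for $t$ is $\Enc(\pk,f_t\circ\pi^{-1},0^\lambda)$. This function has width at most one, and its mixed and live present nodes are found by following the path to $t$. We have $y<t$ exactly when decryption does not return $\bot$.

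For security, replace the pseudorandom functions by random ones. Let $Q$ be the image of the queries under $\pi$. By Lemma~\ref{lem:secure}, we may replace each right ciphertext in turn by an encryption of the restriction of its function to $Q$. The reduction generates the other right ciphertexts from $\pk$.

These restrictions are determined by the permuted queries and item 1. The tuple of permuted queries is uniform among all tuples with the prefix lengths in item 2. The simulator samples it by applying a random automorphism to any such tuple, and generates the keys itself.
\end{proof}

\subsection{Classes of Bounded VC Dimension}

Thresholds have VC dimension one. A weaker saving holds for every class of bounded VC dimension, whatever the circuit complexity of its members.

\begin{corollary}
Assume succinct LWE. For every constant $r$ there is a $\delta>0$ such that every class $\cF$ of VC dimension at most $r$ on $[N]$ has a simulation secure predicate encryption scheme with secret keys of size $\poly(\lambda)$ and ciphertexts of size $N^{1-\delta}\poly(\lambda)$. The algorithms take time $\poly(\lambda,N)$, given $f$ as a truth table and a public ordering of $[N]$ that depends only on $\cF$.
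\end{corollary}

\begin{proof}
Chazelle and Welzl \cite{CW89} show that, for some $\delta=\delta(r)>0$, the domain can be ordered so that every $f\in\cF$ has $O(N^{1-\delta})$ alternations. Apply Theorem~\ref{thm:main} to this ordering.
\end{proof}

\begin{thebibliography}{BTVW17}\small

\bibitem[Agr17]{Agr17} S. Agrawal. Stronger security for reusable garbled circuits, general definitions and attacks. CRYPTO 2017.

\bibitem[BGG+14]{BGG14} D. Boneh, C. Gentry, S. Gorbunov, S. Halevi, V. Nikolaenko, G. Segev, V. Vaikuntanathan and D. Vinayagamurthy. Fully key-homomorphic encryption, arithmetic circuit ABE and compact garbled circuits. EUROCRYPT 2014.

\bibitem[BGI15]{BGI15} E. Boyle, N. Gilboa and Y. Ishai. Function secret sharing. EUROCRYPT 2015.

\bibitem[BLR+15]{BLR15} D. Boneh, K. Lewi, M. Raykova, A. Sahai, M. Zhandry and J. Zimmerman. Semantically secure order-revealing encryption: Multi-input functional encryption without obfuscation. EUROCRYPT 2015.

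\bibitem[BSW06]{BSW06} D. Boneh, A. Sahai and B. Waters. Fully collusion resistant traitor tracing with short ciphertexts and private keys. EUROCRYPT 2006.

\bibitem[BTVW17]{BTVW17} Z. Brakerski, R. Tsabary, V. Vaikuntanathan and H. Wee. Private constrained PRFs (and more) from LWE. TCC 2017.

\bibitem[BW06]{BW06} D. Boneh and B. Waters. A fully collusion resistant broadcast, trace, and revoke system. CCS 2006.

\bibitem[BW07]{BW07} D. Boneh and B. Waters. Conjunctive, subset, and range queries on encrypted data. TCC 2007.

\bibitem[BZ14]{BZ14} D. Boneh and M. Zhandry. Multiparty key exchange, efficient traitor tracing, and more from indistinguishability obfuscation. CRYPTO 2014.

\bibitem[BZ16]{BZ16} M. Bun and M. Zhandry. Order-revealing encryption and the hardness of private learning. TCC 2016-A. arXiv:1505.00388.

\bibitem[CFN94]{CFN94} B. Chor, A. Fiat and M. Naor. Tracing traitors. CRYPTO 1994.

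\bibitem[CLO+18]{CLO18} D. Cash, F.-H. Liu, A. O'Neill, M. Zhandry and C. Zhang. Parameter-hiding order revealing encryption. ASIACRYPT 2018.

\bibitem[CW89]{CW89} B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. Discrete \& Computational Geometry 4, 1989.

\bibitem[GGH+13]{GGH13} S. Garg, C. Gentry, S. Halevi, M. Raykova, A. Sahai and B. Waters. Candidate indistinguishability obfuscation and functional encryption for all circuits. FOCS 2013.

\bibitem[GKW17]{GKW17} R. Goyal, V. Koppula and B. Waters. Lockable obfuscation. FOCS 2017.

\bibitem[GKW18]{GKW18} R. Goyal, V. Koppula and B. Waters. Collusion resistant traitor tracing from learning with errors. STOC 2018.

\bibitem[GPV08]{GPV08} C. Gentry, C. Peikert and V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. STOC 2008.

\bibitem[GSW13]{GSW13} C. Gentry, A. Sahai and B. Waters. Homomorphic encryption from learning with errors: Conceptually-simpler, asymptotically-faster, attribute-based. CRYPTO 2013.

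\bibitem[GVW15]{GVW15} S. Gorbunov, V. Vaikuntanathan and H. Wee. Predicate encryption for circuits from LWE. CRYPTO 2015.

\bibitem[GVW19]{GVW19} R. Goyal, S. Vusirikala and B. Waters. Collusion resistant broadcast and trace from positional witness encryption. PKC 2019.

\bibitem[HILL99]{HILL99} J. H{\aa}stad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput. 28(4), 1999.

\bibitem[HJO+16]{HJO16} B. Hemenway, Z. Jafargholi, R. Ostrovsky, A. Scafuro and D. Wichs. Adaptively secure garbled circuits from one-way functions. CRYPTO 2016.

\bibitem[HS26]{HS26} I. M. Hair and A. Sahai. Witness encryption via prime-order generic groups. arXiv:2609.18275, 2026.

\bibitem[LW16]{LW16} K. Lewi and D. J. Wu. Order-revealing encryption: New constructions, applications, and lower bounds. CCS 2016.

\bibitem[MP12]{MP12} D. Micciancio and C. Peikert. Trapdoors for lattices: Simpler, tighter, faster, smaller. EUROCRYPT 2012.

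\bibitem[NWW26]{NWW26} Nassar, Waters and Wu. Work on indexed positional witness encryption and its applications, 2026, as cited in \cite[Section 1.2]{HS26}.

\bibitem[Wee24]{Wee24} H. Wee. Circuit ABE with $\poly(\mathrm{depth},\lambda)$-sized ciphertexts and keys from lattices. CRYPTO 2024.

\bibitem[Wee25]{Wee25} H. Wee. Almost optimal KP and CP-ABE for circuits from succinct LWE. EUROCRYPT 2025.

\bibitem[WZ17]{WZ17} D. Wichs and G. Zirdelis. Obfuscating compute-and-compare programs under LWE. FOCS 2017.

\bibitem[Zha25]{Zha25} M. Zhandry. Optimal traitor tracing from pairings. EUROCRYPT 2025.

\bibitem[ZZ18]{ZZ18} M. Zhandry and C. Zhang. Impossibility of order-revealing encryption in idealized models. TCC 2018.

\end{thebibliography}

\end{document}
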